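\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\title{The Optimal Factor for Efficient Non-adaptive Seeding against Myopic Policies in the Triggering Model Is $1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In \emph{adaptive influence maximization with myopic feedback}, a policy picks $k$ seeds of a social network one at a time and sees which neighbours each seed influences. We ask how much of the best policy's spread can be secured by a seed set that is computed in polynomial time and uses no feedback. Previous guarantees concern the independent cascade model, and the best of them is $\frac12(1-\frac1e)\approx0.316$.

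We answer the question for the general \emph{triggering model}, in which the edges entering a node may be arbitrarily correlated. Given sampling access to the triggering sets, a randomized polynomial-time non-adaptive algorithm obtains a fraction $\frac1e-\epsilon$ of the adaptive optimum, where $\frac1e\approx0.368$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm obtains $\frac1e+\epsilon$ on all triggering instances, even bipartite ones. The non-adaptive greedy algorithm is not optimal: its worst-case factor in this model is at most $\frac13$. Our main tool is a sharp inequality showing that Poisson sampling from the seed probabilities of any myopic policy preserves a $\frac1e$ fraction of the activation probability of every node. Finally, for independent cascade we give a non-adaptive algorithm with expected factor $\frac12-\epsilon$. This exceeds the factor $1-\frac1{\sqrt e}\approx0.393$ previously reported for adaptive algorithms.
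\end{abstract}

\section{Introduction}
Influence maximization asks for $k$ nodes of a network, the \emph{seeds}, from which a random cascade reaches as many nodes as possible in expectation. Kempe, Kleinberg and Tardos~\cite{KKT} proved that greedy selection is a $(1-\frac1e)$-approximation in every \emph{triggering model}. In such a model each node independently draws a set of in-neighbours, and becomes active as soon as one of them does. Independent cascade (IC) and linear threshold (LT) are the two standard special cases. By a theorem of Feige~\cite{Feige}, the factor $1-\frac1e$ is optimal.

Golovin and Krause~\cite{GK} introduced a stronger benchmark: the best \emph{adaptive policy}, which receives feedback after each seed. Under \emph{myopic} feedback the policy learns which edges leaving the seed are live. The objective is then not adaptive submodular, and a constant approximation remained conjectural until Peng and Chen~\cite{PC} found one for IC. They bounded by $4$ the \emph{adaptivity gap}, that is, the worst ratio of the adaptive to the non-adaptive optimum, and deduced the factor $\frac14(1-\frac1e)$.

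Such an argument pays separately for the lack of feedback and for the lack of computing power. D'Angelo, Poddar and Vinci~\cite{DPV} proposed to compare an efficient non-adaptive algorithm with the adaptive optimum in a single step. For IC they gave the factor $\frac12(1-\frac1e)$ for non-adaptive greedy, as well as $1-\frac1{\sqrt e}$ for adaptive greedy, and they suggested the triggering model as a further target. Their viewpoint raises a basic question: which constant replaces $1-\frac1e$ in the theorem of Kempe et al.\ when the benchmark is the best myopic policy?

\subsection*{Our Contribution}
We show that the constant is $\frac1e$.

The main step is a probabilistic inequality (Theorem~\ref{thm:poisson}). Take any triggering model and any myopic policy $\pi$. Let $x_v$ be the probability that $\pi$ seeds $v$, and let $R_t$ be the random set of nodes with a live path to $t$. Then
\[
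\E\Big[1-e^{-\sum_{v\in R_t}x_v}\Big]\ \ge\ \frac1e\cdot\Prob[\pi\text{ activates }t],
\]
and the constant cannot be improved. The left-hand side is concave in $x$, so its sum over $t$ can be maximized without knowing $\pi$. This yields a randomized polynomial-time non-adaptive $(\frac1e-\epsilon)$-approximation of the adaptive optimum, which needs only samples of the triggering sets (Theorem~\ref{thm:alg}).

We then prove that on bipartite triggering instances no polynomial-time non-adaptive algorithm achieves $\frac1e+\epsilon$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). This result uses correlated in-edges. It is not a statement about IC or LT alone, nor about adaptive algorithms.

Neither of the usual routes reaches the threshold (Proposition~\ref{prop:greedy}). On triggering instances, non-adaptive greedy can obtain as little as $\frac13+\epsilon$ of the adaptive optimum. Moreover, the adaptivity gap is at least $2$, so dividing $1-\frac1e$ by a bound on the gap cannot give more than $\frac12(1-\frac1e)$.

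For IC one can do better. We give a polynomial-time non-adaptive algorithm with expected factor $\frac12-\epsilon$ (Theorem~\ref{thm:ic}), which improves on both factors of~\cite{DPV}.

\subsection*{Related Work}
\subparagraph*{Adaptive Influence Maximization.}
For IC with myopic feedback, the published bounds on the adaptivity gap are $\frac e{e-1}$ from below~\cite{PC} and $\frac{2e}{e-1}$ from above~\cite{DPV}. Both analyses use the independence of the edges leaving different nodes, which fails already in LT. Chen, Peng, Schoenebeck and Tao~\cite{CPST} study general triggering models. They show that adaptive greedy obtains $1-\frac1e$ of the \emph{non-adaptive} optimum, and that the gap is unbounded under \emph{full-adoption} feedback, where entire cascades are observed. They leave upper bounds for myopic feedback open. We know of no earlier constant-factor guarantee against the myopic optimum for all triggering models.

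For IC with full-adoption feedback, de Azevedo and Hennebelle~\cite{AH} compare a policy, node by node, with independent sampling from its seed probabilities. On undirected graphs they lose a factor $O(\sqrt k)$.

\subparagraph*{Other Topics in Adaptive and Submodular Optimization.}
The closest precedent is due to Asadpour and Nazerzadeh~\cite{AN}. For submodular maximization over items with independent states, they use a Poisson process driven by a policy's selection probabilities to obtain an optimal non-adaptive $(1-\frac1e-\epsilon)$-approximation. Adaptivity gaps for stochastic probing are obtained by running the optimal policy on a simulated input~\cite{GNS,BSZ}. This shows that a good set exists but does not compute one.

We use several known tools: reverse reachable sets~\cite{BBCL}, the concavity of coverage under Poisson sampling~\cite{DRY}, pipage rounding~\cite{AS,CCPV}, a rearrangement inequality~\cite{Lorentz,Tchen}, and online gradient ascent~\cite{Zinkevich}. Our reduction is built on Feige's multi-prover system~\cite{Feige}. The idea of stacking covering instances of decreasing weight comes from the hardness of min-sum set cover~\cite{FLT}.

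\subsection*{Organization of the Paper}
Section~\ref{sec:overview} explains the approach on a star, and Section~\ref{sec:prel} fixes the model. Section~\ref{sec:main} contains the inequality and the algorithm, and Section~\ref{sec:hard} the negative results. Section~\ref{sec:ic} treats IC, and Section~\ref{sec:concl} lists open problems. Three analytic lemmas and the example for greedy are proved in the appendix.

\section{Overview of the Approach: Stars}\label{sec:overview}
Consider a star whose edges point to the centre $t$, which draws a random set $T$ of leaves. A policy seeds leaves $v_1,v_2,\dots,v_j$ in this order and stops early if it finds a member of $T$. Let $F_i=\Prob[T\cap\{v_1,\dots,v_i\}\ne\emptyset]$. The policy succeeds with probability $f=F_j$, and it seeds $v_i$ with probability $x_{v_i}=1-F_{i-1}$.

Define the \emph{rank} $s$ of $T$ as a uniform point of $(F_{i-1},F_i]$ if $v_i$ is the first member of $T$ in the list, and of $(f,1]$ if there is none. Then $s$ is uniform on $[0,1]$, and $\sum_{v\in T}x_v\ge1-s$ whenever $s\le f$. Hence
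\[
\E\Big[1-e^{-\sum_{v\in T}x_v}\Big]\ge\int_0^f\big(1-e^{-(1-s)}\big)\,ds\ge\frac fe,
\]
because the integrand is decreasing and has integral $\frac1e$ over $[0,1]$. If $T$ is a single uniform leaf and the list contains all leaves, the left-hand side tends to $\frac1e$ as the star grows, while $f=1$.

In a general graph we reveal $R_t$ backwards from $t$, one triggering set at a time. Two difficulties arise. First, the policy explores the same randomness in its own order, and we cannot afford any loss per step. We therefore prove a stronger statement, in which the executions of the policy carry weights that we may lower as the exploration proceeds. Second, different executions list the in-neighbours of a node differently, so each has its own rank. We choose the weights so that the quantity to be bounded is supermodular in the ranks. The worst case is then the one in which all ranks coincide, as on a star, and a differential inequality settles it.

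\section{The Triggering Model under Myopic Feedback: Preliminaries}\label{sec:prel}
We write $[j]=\{1,\dots,j\}$, $a_+=\max\{a,0\}$ and $x(A)=\sum_{v\in A}x_v$.

\subparagraph*{Triggering Model.}
An instance $G$ consists of a set $V$ of $n$ nodes and independent random \emph{triggering sets} $T_u\subseteq V\setminus\{u\}$, one for each $u\in V$. The edge $(v,u)$ is \emph{live} if $v\in T_u$. Let $R_t$ be the set of nodes with a live path to $t$, including $t$ itself. A seed set $A$ \emph{activates} $t$ if $A\cap R_t\neq\emptyset$, and its \emph{spread} is $\sigma(A)=\sum_t\Prob[A\cap R_t\ne\emptyset]$. IC is the case in which all edges are independent, and LT is the case $|T_u|\le1$. Algorithms may draw independent samples of each $T_u$.

\subparagraph*{Myopic Policies.}
After seeding $v$, a policy observes $\{u:v\in T_u\}$. Based on its observations so far, it seeds a new node or stops. Randomization does not raise the optimum, so we take policies to be deterministic. We also take them to be defined on all sequences of observations, including those of probability zero.

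For a policy $\pi$, let $S$ be its random final seed set. Its \emph{seed probabilities} are $x_v=\Prob[v\in S]$, and its spread is $\sigma(\pi)=\sum_t\Prob[S\cap R_t\ne\emptyset]$.

\subparagraph*{Benchmarks.}
For $k\in[n]$, let $OPT_A(G,k)$ be the largest spread of a policy that never uses more than $k$ seeds. Let $OPT_N(G,k)$ be the largest spread of a set of $k$ seeds. Both are at least $1$. A \emph{non-adaptive algorithm} outputs a set of at most $k$ seeds without observing the realised triggering sets. Its approximation factor is always measured against $OPT_A(G,k)$.

\section{The Efficiency of Poisson Sampling}\label{sec:main}
\begin{theorem}\label{thm:poisson}
For every triggering instance, every myopic policy with seed set $S$ and seed probabilities $x$, and every node $t$,
\[
\E\big[1-e^{-x(R_t)}\big]\ge\frac1e\cdot\Prob[S\cap R_t\ne\emptyset].
\]
\end{theorem}

\begin{theorem}\label{thm:alg}
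There is a randomized non-adaptive algorithm with the following guarantee. Given sampling access to a triggering instance $G$, a budget $k\in[n]$ and $\epsilon>0$, it runs in time polynomial in $n$ and $1/\epsilon$. With probability at least $1-e^{-n}$, it returns $k$ seeds of spread at least $(\frac1e-\epsilon)\,OPT_A(G,k)$.
\end{theorem}

Subsection~\ref{sub:step} isolates the numerical content of one exploration step, and Subsection~\ref{sub:graph} carries out the exploration. The theorems are deduced in Subsection~\ref{sub:proofs}.

\subparagraph*{Three Functions.}
For $y\in[0,1]$ let
\[
g(y)=\int_0^1e^{-\tau y}\,d\tau,\qquad h(y)=\int_0^1(1-\tau)e^{-\tau y}\,d\tau,\qquad\lambda(y)=-\frac{h'(y)}{h(y)}.
\]
The functions $g$ and $h$ are decreasing and convex, with $g(1)=1-\frac1e$, $h(0)=\frac12$ and $h(1)=\frac1e$. Integration by parts and differentiation give
\begin{equation}\label{eq:gh}
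g(y)=1-yh(y),\qquad |g'(y)|=g(y)-h(y)=(1-y\lambda(y))\,h(y).
\end{equation}
The number $\lambda(y)$ is the mean of $\tau$ under the density proportional to $(1-\tau)e^{-\tau y}$. Thus $\lambda$ is positive and non-increasing, and $\lambda\le\lambda(0)=\frac13$.

\subsection{A One-step Inequality}\label{sub:step}
A \emph{profile} is a finite index set with a probability vector $(\mu_r)$ and numbers $f_r,\phi_r,\chi_r\in[0,1]$. Given a profile, put
\begin{equation}\label{eq:m}
z_r=1-f_r,\qquad m=\sum_r\mu_r(\phi_rz_r+\chi_rf_r)\in[0,1],\qquad\theta(y)=\frac{h(m)}{h(y)}.
\end{equation}
We have $\theta(m)=1$ and $\theta\le\frac e2$. Therefore, on $[0,1]$,
\begin{equation}\label{eq:theta}
0<\theta'=\lambda\theta\le\tfrac12,\qquad\theta''\le\lambda^2\theta\le\tfrac16,\qquad\theta(y)\ge1-(m-y)_+.
\end{equation}
For variables $a_r\in[0,f_r]$ and $b_r\in[0,1]$, define
\begin{gather*}
X=\sum_r\mu_r(a_r+b_rz_r),\qquad D=\sum_r\mu_r(\chi_ra_r+\phi_rb_rz_r),\\
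\Gamma(y)=D+\sum_r\mu_r(1-b_r)\,\phi_r\min\{z_r,\theta(y)\}.
\end{gather*}
The map $\Gamma$ sends $[0,1]$ into itself, is non-decreasing, and is $\frac12$-Lipschitz. Let $M$ be its unique fixed point, and set
\begin{equation}\label{eq:Y}
Y=M-D=\sum_r\mu_r(1-b_r)\,\phi_r\min\{z_r,\theta(M)\},\qquad\Psi(a,b)=e^{-X}g(Y).
\end{equation}
Since $0\le D\le X\le1$, we have $h(M)\ge e^{-D}h(Y)\ge e^{-X}h(Y)$. That is,
\begin{equation}\label{eq:price}
e^{-X}h(Y)\,\theta(M)\le h(m).
\end{equation}

A function on a box is \emph{supermodular} if its increments in each variable are non-decreasing in the other variables.
\begin{lemma}\label{lem:super}
The function $\Psi$ is continuous and supermodular in the variables $(a_r,b_r)_r$.
\end{lemma}

A vector of \emph{ranks} $s_r\in[0,1]$ determines the variables by
\begin{equation}\label{eq:ranks}
a_r=(f_r-s_r)_+,\quad b_r=\one[s_r\le f_r],\quad\text{so that}\quad X=\sum_{r:\,s_r\le f_r}\mu_r(1-s_r).
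\end{equation}
\begin{lemma}\label{lem:common}
If all ranks equal one random variable that is uniform on $[0,1]$, then $\E[\Psi]\le g(m)$.
\end{lemma}

\begin{lemma}\label{lem:step}
If each rank is uniform on $[0,1]$, with an arbitrary joint distribution, then $\E[e^{-X}g(Y)]\le g(m)$.
\end{lemma}
\begin{proof}
We use the inequality of Lorentz and Tchen~\cite{Lorentz,Tchen}. Among random vectors in a box with prescribed one-dimensional marginals, the expectation of a continuous supermodular function is largest when all coordinates are monotone functions, in the same direction, of one uniform variable. By~\eqref{eq:ranks}, each $a_r$ and $b_r$ is a non-increasing function of $s_r$. So Lemma~\ref{lem:super} reduces the claim to Lemma~\ref{lem:common}.
\end{proof}

\subsection{From One Node to the Whole Graph}\label{sub:graph}
Fix a policy. A \emph{state} is a pair $U\subseteq B\subseteq V$. We think of $B$ as the nodes discovered so far, and of $U$ as those already explored. Let $C(U,B)$ be the smallest set $C\supseteq B$ such that $T_w\subseteq C$ for all $w\in C\setminus U$. This random set does not depend on $(T_w)_{w\in U}$. Let $\mathcal E(U,B)$ be the event that $S$ is disjoint from $B\cup\bigcup_{w\in U}T_w$.

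In the next lemma, all expectations and the vector $x$ refer to the original, unconditioned distribution of the triggering sets.

\begin{lemma}\label{lem:inv}
Let $(U,B)$ be a state and let $\phi:2^V\to[0,1]$. Write $C=C(U,B)$, $\mathcal E=\mathcal E(U,B)$ and $m=\E[\phi(S)\one_{\mathcal E}]$. Then
\begin{equation}\label{eq:inv}
\E\big[e^{-x(C\setminus B)}\big]\le g(m)+h(m)\cdot\E\big[\phi(S)\,\one_{\mathcal E}\,\one[S\cap C=\emptyset]\big].
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $|V\setminus U|$. If $B=U$, then $C=B$ and both sides equal $1$ by~\eqref{eq:gh}. Otherwise, fix $u\in B\setminus U$.

\emph{The profile.} Let $r$ range over the values of $(T_w)_{w\ne u}$, and let $\mu_r$ be the probability of $r$. The \emph{reference run} of $r$ is the run of the policy on $r$ with $T_u=\emptyset$. Let $S_r$ be its seed set. A seed outside $T_u$ yields the same observation as it would if $T_u$ were empty. Hence:
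\begin{quote}
$(\ast)$ On $(r,T_u)$ the policy chooses the seeds of the reference run, up to and including the first one that lies in $T_u$. If there is no such seed, then $S=S_r$.
\end{quote}
Let $P_r$ be the longest prefix of the reference run that avoids $B\cup\bigcup_{w\in U}T_w$. Call $r$ \emph{clean} if $P_r$ is the whole run. Put $f_r=\Prob[T_u\cap P_r\neq\emptyset]$. Put $\phi_r=\phi(S_r)$ if $r$ is clean, and $\phi_r=0$ otherwise.

If $T_u$ misses $P_r$, then $\phi(S)\one_{\mathcal E}=\phi_r$ by $(\ast)$. Indeed, if $r$ is not clean, the policy also chooses the seed that follows $P_r$, and $\mathcal E$ fails. Let $\chi_r$ be the expectation of $\phi(S)\one_{\mathcal E}$ given $r$ and given that $T_u$ meets $P_r$, with $\chi_r=0$ if $f_r=0$. We have defined a profile for which~\eqref{eq:m} agrees with the number $m$ in the statement.

\emph{The ranks.} Write $P_r=(v_1,v_2,\dots)$ and $F_i=\Prob[T_u\cap\{v_1,\dots,v_i\}\ne\emptyset]$. Draw a set $J$ with the distribution of $T_u$. For each $r$, let $s_r$ be uniform in $(F_{i-1},F_i]$ if $v_i$ is the first node of $P_r$ in $J$, and uniform in $(f_r,1]$ if there is none. Every $s_r$ is uniform on $[0,1]$, and $s_r\le f_r$ exactly when $J$ meets $P_r$. These ranks determine $X$, $Y$ and $M$.

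If $v_i$ is the first node of $P_r$ in $J$, then $v_i\in J\setminus B$. By $(\ast)$, the probability that the policy seeds this node, given $r$, is at least $1-F_{i-1}\ge1-s_r$. So by~\eqref{eq:ranks},
\begin{equation}\label{eq:X}
x(J\setminus B)=\sum_r\mu_r\sum_{v\in J\setminus B}\Prob[v\in S\mid r]\ge X.
\end{equation}

\emph{The next state.} Now treat $J$ and the ranks as constants. Let $U'=U\cup\{u\}$ and $B'=B\cup J$. The set $C(U',B')$ depends only on $r$, and we denote it by $C_{r,J}$. Define
\[
\phi'(A)=\phi(A)\cdot\min\Big\{1,\frac{\theta(M)}{\Prob[T_u\cap A=\emptyset]}\Big\},
\]
where the minimum is $1$ if the denominator vanishes. By $(\ast)$, the event $\mathcal E'=\mathcal E(U',B')$ occurs exactly when $r$ is clean and both $J$ and $T_u$ miss $P_r$. In that case $S=S_r$. Therefore
\[
\E[\phi'(S)\one_{\mathcal E'}\mid r]=\one[s_r>f_r]\,\phi_r\min\{z_r,\theta(M)\}\le\phi_r\,\theta(M).
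\]
By~\eqref{eq:Y}, it follows that $\E[\phi'(S)\one_{\mathcal E'}]=Y$. The induction hypothesis for $(U',B')$ and $\phi'$ gives
\[
\sum_r\mu_re^{-x(C_{r,J}\setminus B')}\le g(Y)+h(Y)\,\theta(M)\sum_r\mu_r\phi_r\one[S_r\cap C_{r,J}=\emptyset].
\]
Multiply by $e^{-x(J\setminus B)}$, and apply~\eqref{eq:X} and~\eqref{eq:price}:
\begin{equation}\label{eq:child}
\sum_r\mu_re^{-x(C_{r,J}\setminus B)}\le e^{-X}g(Y)+h(m)\sum_r\mu_r\phi_r\one[S_r\cap C_{r,J}=\emptyset].
\end{equation}

\emph{Averaging.} On the outcome given by $r$ and $T_u=J$, we have $C=C_{r,J}\supseteq J$. If either $S$ or $S_r$ avoids $C$, then it avoids $J$, and $S=S_r$ by $(\ast)$. So on this outcome
\[
\phi(S)\,\one_{\mathcal E}\,\one[S\cap C=\emptyset]=\phi_r\one[S_r\cap C_{r,J}=\emptyset].
\]
Take the expectation of~\eqref{eq:child} over $J$ and the ranks. Since $T_u$ is independent of $r$, the two sums become the two expectations in~\eqref{eq:inv}. The remaining term is at most $g(m)$ by Lemma~\ref{lem:step}.
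\end{proof}

\subsection{Proofs of Theorems~\ref{thm:poisson} and~\ref{thm:alg}}\label{sub:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Add a node $t^*$ with $T_{t^*}=\{t\}$, which the policy ignores. Apply Lemma~\ref{lem:inv} with $U=\emptyset$, $B=\{t^*\}$ and $\phi\equiv1$. The event $\mathcal E$ always holds, $m=1$ and $C=R_t\cup\{t^*\}$. Thus
\[
\E\big[e^{-x(R_t)}\big]\le1-\frac1e+\frac1e\,\Prob[S\cap R_t=\emptyset]=1-\frac1e\,\Prob[S\cap R_t\ne\emptyset].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The algorithm has three steps.
\begin{enumerate}
\item Draw $N=\lceil18n^3/\epsilon^2\rceil$ independent samples $R^1,\dots,R^N$ of $R_t$, each with a uniformly random $t$. Let $\hat\sigma(A)=\frac nN\,|\{i:A\cap R^i\ne\emptyset\}|$.
\item Over $\{y\in[0,1]^V:y(V)=k\}$, maximize the smooth concave function $\hat P(y)=\frac nN\sum_i(1-e^{-y(R^i)})$ to within $\epsilon/3$.
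\item Apply pipage rounding~\cite{AS} to the solution $y$. This returns a set $A$ of $k$ nodes with $\hat\sigma(A)\ge\frac nN\sum_i\big(1-\prod_{v\in R^i}(1-y_v)\big)$.
\end{enumerate}
Each step takes polynomial time. Since $1-y_v\le e^{-y_v}$, we have $\hat\sigma(A)\ge\hat P(y)$.

By Hoeffding's inequality and a union bound, $|\hat\sigma-\sigma|\le\epsilon/3$ on all subsets of $V$, except with probability at most $2^{n+1}e^{-4n}\le e^{-n}$. Assume that this holds.

Let $x$ be the seed probabilities of an optimal policy, and let $A_x$ contain each $v$ independently with probability $1-e^{-x_v}$. Then $\hat P(x)=\E[\hat\sigma(A_x)]$. By Theorem~\ref{thm:poisson},
\[
\E[\sigma(A_x)]=\sum_t\E\big[1-e^{-x(R_t)}\big]\ge\tfrac1e\,OPT_A(G,k).
\]
As $x(V)\le k$ and $\hat P$ is monotone, $\hat P(y)\ge\hat P(x)-\epsilon/3$. Altogether $\sigma(A)\ge\frac1e\,OPT_A(G,k)-\epsilon$, and the claim follows from $OPT_A(G,k)\ge1$.
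\end{proof}

\begin{remark}
The proof uses the budget of the policy only through $x(V)\le k$. So the guarantee also holds against policies that respect the budget only in expectation. As a by-product, the myopic adaptivity gap of the triggering model is at most $e$.
\end{remark}

\section{The Limits of Non-adaptive Algorithms}\label{sec:hard}
An instance is \emph{bipartite} if its nodes split into \emph{sources}, whose triggering sets are empty, and \emph{targets}, whose triggering sets consist of sources.

\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$. Given a bipartite triggering instance $G$ with explicitly listed distributions, a budget $k$ and a number $W$, it is NP-hard to distinguish between
\[
OPT_A(G,k)\ge(1-\epsilon)W\qquad\text{and}\qquad OPT_N(G,k)\le\big(\tfrac1e+\epsilon\big)W,
\]
in the sense that a polynomial-time reduction maps the yes-instances of an NP-hard problem to the first case and its no-instances to the second. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time non-adaptive algorithm has approximation factor $\frac1e+\epsilon$ on such instances.
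\end{theorem}

In the construction, each target hides a layer and an element of a covering gadget. A policy that knows a perfect cover tries the layers in order and stops spending on a target once it is active. A non-adaptive algorithm can neither stop nor find the cover.

\subparagraph*{Label Cover.}
An instance consists of a $q$-uniform, $d$-regular multi-hypergraph with vertex set $Z$ and hyperedge set $H$, alphabets $\Sigma$ and $\Sigma'$, and a projection $\pi_{c,a}:\Sigma\to\Sigma'$ for each $a\in c\in H$. A labelling $(\alpha_a)_{a\in Z}$ satisfies $c$ \emph{strongly} if the $q$ values $\pi_{c,a}(\alpha_a)$ are all equal. It satisfies $c$ \emph{weakly} if at least two of them are equal.

We use the following theorem of Feige~\cite[Section~2.3]{Feige}; see~\cite[Section~3]{BFF} for this terminology. For all constants $q\ge2$ and $\delta>0$, there are constants $d,|\Sigma|,|\Sigma'|$ for which it is NP-hard to distinguish between:
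\begin{itemize}
\item \emph{Yes:} some labelling strongly satisfies every hyperedge;
\item \emph{No:} every labelling weakly satisfies at most $\delta|H|$ hyperedges.
\end{itemize}
Here vertices are prover--question pairs and hyperedges are random strings of the verifier. With $j$ repetitions the degree is $15^{j/2}$. By duplicating hyperedges, we may make the constant $d$ as large as we wish.

\subparagraph*{Layers.}
Fix a large integer $L$. Put $K=\lfloor(e-1)L\rfloor$ and $\gamma=\frac1{eL}$. For $\ell\in[K]$ let
\[
p_\ell=\frac1{L+\ell},\qquad s_\ell=1-\sum_{i<\ell}p_i,\qquad\bar s=\sum_{\ell\in[K]}s_\ell.
\]
Comparison with an integral gives $1-\frac1L\le\sum_\ell p_\ell\le1$ and $s_\ell\le\ln(p_\ell/\gamma)+\frac1L$. Also $\gamma\bar s\le\gamma K\le1$.

\begin{lemma}\label{lem:layers}
For all $\beta_1,\dots,\beta_K\ge0$, we have $\sum_\ell p_\ell(1-e^{-\beta_\ell})\le\frac1e+\frac1L+\gamma\big(\sum_\ell\beta_\ell-\bar s\big)$.
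\end{lemma}
\begin{proof}
From $e^y\ge1+y$ we get $p_\ell e^{-\beta_\ell}\ge\gamma(1+\ln(p_\ell/\gamma)-\beta_\ell)\ge\gamma(1-\frac1L+s_\ell-\beta_\ell)$. Sum over $\ell$, and use $\sum_\ell p_\ell\le1$ and $\gamma K(1-\frac1L)\ge1-\frac1e-\frac1L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
Set
\[
R=(KL)^2,\qquad q=L+1,\qquad\Lambda=qLRK,\qquad\delta=\frac1{L\Lambda^2},
\]
and take a label cover instance with $d\ge qKL$.

The targets are the pairs $(c,i)\in H\times[R]$, and $W=R|H|$ is their number. The sources are all tuples $(\ell,a,\alpha,\iota)$ with $\ell\in[K]$, $a\in Z$, $\alpha\in\Sigma$, and $\iota$ a map from the $d$ hyperedges at $a$ to $[R]$. Such a source \emph{points to} the $d$ targets $(c,\iota(c))$.

Each target $(c,i)$ independently draws layer $\ell$ with probability $p_\ell$, together with a uniformly random map $\kappa:\Sigma'\to c$. Its triggering set consists of the sources $(\ell,a,\alpha,\iota)$ of that layer which point to it and satisfy $\kappa(\pi_{c,a}(\alpha))=a$. With the remaining probability it has no layer, and its triggering set is empty. All distributions have constant support, and the instance has polynomial size.

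The budget is $k=|Z|\sum_\ell\lceil Rs_\ell\rceil$. Since $d|Z|=q|H|$,
\begin{equation}\label{eq:budget}
k\le|Z|RK\le\frac WL,\qquad kd\le qW\Big(\bar s+\frac KR\Big).
\end{equation}

\subparagraph*{Yes-instances.}
Let $(\alpha_a)$ strongly satisfy all hyperedges. The policy works in phases $\ell=1,\dots,K$, and initially all targets are \emph{pending}.

In phase $\ell$, for each $c$, the policy lists $\lceil Rs_\ell\rceil$ distinct targets $(c,\iota_1(c)),(c,\iota_2(c)),\dots$, giving priority to pending ones. Pending targets that do not fit are dropped for good. It then seeds $(\ell,a,\alpha_a,\iota_j)$ for all $a\in Z$ and $j\le\lceil Rs_\ell\rceil$, with $\iota_j$ restricted to the hyperedges at $a$. In total it uses $k$ seeds.

Each listed target is pointed to by $q$ seeds of this phase, one for each vertex of $c$, and they have the same projected label. If the target's layer is $\ell$, one of them triggers it, whatever $\kappa$ is. The policy sees this, and the target stops being pending.

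A target that is pending at the start of phase $\ell$ therefore has layer at least $\ell$, or no layer. For each $c$, the number of targets with this property is binomial with parameters $R$ and $s_\ell$. So at most $\sqrt R$ targets are dropped in expectation, per hyperedge and phase. Every target that has a layer and is never dropped is activated. Hence
\[
OPT_A(G,k)\ge W\Big(1-\frac1L-\frac K{\sqrt R}\Big)=W\Big(1-\frac2L\Big).
\]

\subparagraph*{No-instances.}
Let $A$ be a set of at most $k$ nodes. Call $a\in Z$ \emph{heavy} if more than $\Lambda$ sources of $A$ have vertex $a$. By~\eqref{eq:budget}, at most $|Z|/(qL)$ vertices are heavy. By regularity, at most $|H|/L$ hyperedges contain one.

Call a hyperedge $c$ without heavy vertices \emph{agreeing} if two sources of $A$, at distinct vertices of $c$, have the same projected label on $c$. Give each vertex the label of a uniformly random source of $A$ at that vertex, or any label if there is none. This weakly satisfies each agreeing hyperedge with probability at least $\Lambda^{-2}$. So at most $\delta\Lambda^2|H|=|H|/L$ hyperedges are agreeing.

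For a target $t$, let $j_{t,\ell}$ be the number of sources of $A$ in layer $\ell$ that point to $t$. Then $\sum_{t,\ell}j_{t,\ell}\le kd$. Suppose that the hyperedge of $t$ has no heavy vertex and is not agreeing. Then each projected label is used by at most one of its vertices, and the values of $\kappa$ at distinct labels are independent. Given layer $\ell$, the target is thus triggered with probability at most
\[
1-(1-1/q)^{j_{t,\ell}}\le1-e^{-j_{t,\ell}/L}.
\]
A node is active only if it is a seed or a triggered target. By Lemma~\ref{lem:layers} and~\eqref{eq:budget},
\begin{align*}
\sigma(A)&\le k+\frac{2W}L+\sum_t\sum_\ell p_\ell\big(1-e^{-j_{t,\ell}/L}\big)\\
&\le W\Big(\frac1e+\frac4L\Big)+\gamma W\Big(\frac{L+1}L\Big(\bar s+\frac KR\Big)-\bar s\Big)\le W\Big(\frac1e+\frac7L\Big).
\end{align*}

Taking $L\ge7/\epsilon$ proves the first claim. For the second, take $L$ so large that $(\frac1e+\epsilon)(1-\frac2L)\ge\frac1e+\frac7L+\frac\epsilon2$. On these instances $\sigma$ can be computed exactly in polynomial time, and $\sigma(A)\le2W$ whenever $|A|\le k$. Suppose an algorithm achieves the factor $\frac1e+\epsilon$, in expectation or with constant probability. On yes-instances it returns, with constant probability, a set of spread above $W(\frac1e+\frac7L)$. On no-instances no such set exists. Repeating the algorithm therefore decides label cover with bounded error. \qed

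\subsection{The Greedy Algorithm Misses the Threshold}
The non-adaptive greedy algorithm starts from $A=\emptyset$ and adds, $k$ times, a node $v$ that maximizes $\sigma(A\cup\{v\})$.

\begin{proposition}\label{prop:greedy}
For every $\epsilon>0$ there are a bipartite triggering instance $G$ and a budget $k$ such that the non-adaptive greedy algorithm has spread at most $(\frac13+\epsilon)\,OPT_A(G,k)$, and $OPT_N(G,k)\le(\frac12+\epsilon)\,OPT_A(G,k)$.
\end{proposition}

\section{A Better Factor for Independent Cascade}\label{sec:ic}
\begin{theorem}\label{thm:ic}
For IC instances there is a randomized non-adaptive algorithm, running in time polynomial in $n$ and $1/\epsilon$, whose output has expected spread at least $(\frac12-\epsilon)\,OPT_A(G,k)$.
\end{theorem}

\subparagraph*{Resampled Gains.}
As in~\cite{PC,DPV}, we give a node an independent second draw of its outgoing edges. Here the second draw is used by the algorithm as well as by the analysis. Let $\omega$ and $\hat\omega$ be independent live-edge graphs. Let $\omega^v$ be $\omega$ with the edges leaving $v$ replaced by those of $\hat\omega$. Write $I_\omega(A)$ for the set reached from $A$ in $\omega$, and put
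\[
w_v(A)=\E\big[\,|I_{\omega^v}(\{v\})\setminus I_\omega(A)|\,\big].
\]

This quantity is not bounded by any multiple of the ordinary marginal gain. On a path $a\to v\to t$ with probabilities $1$ and $\frac12$, adding $v$ to $\{a\}$ gains nothing, while $w_v(\{a\})=\frac14$. (The same path contradicts Lemma~6 of the arXiv version of~\cite{DPV} as stated; we do not rely on that lemma.) We therefore bound these gains only in aggregate.

\begin{lemma}\label{lem:ic1}
In IC, every myopic policy $\pi$ with seed probabilities $x$ and every set $A$ satisfy $\sigma(\pi)\le\sigma(A)+\sum_vx_vw_v(A)$.
\end{lemma}
\begin{proof}
Run $\pi$ on $\hat\omega$, obtaining $S$. Form $\omega^*$ from the edges of $\hat\omega$ that leave nodes of $S$ and the edges of $\omega$ that leave the other nodes. Unobserved edges are independent of the observations, so $\sigma(\pi)=\E|I_{\omega^*}(S)|$. By considering the last seed on a live path, we get $I_{\omega^*}(S)\subseteq\bigcup_{v\in S}I_{\omega^v}(\{v\})$. Hence
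\[
|I_{\omega^*}(S)|\le|I_\omega(A)|+\sum_v\one[v\in S]\cdot|I_{\omega^v}(\{v\})\setminus I_\omega(A)|.
\]
The event $v\in S$ is decided without looking at the edges leaving $v$, so it is independent of $(\omega,\omega^v)$. Taking expectations proves the claim.
\end{proof}

For $y\in[0,1]^V$, let $A\sim y$ contain each $v$ independently with probability $y_v$. Put $F(y)=\E_{A\sim y}[\sigma(A)]$ and $\bar w_v(y)=\E_{A\sim y}[w_v(A)]$.

\begin{lemma}\label{lem:ic2}
In IC, $\sum_vy_v\bar w_v(y)\le F(y)$ for every $y\in[0,1]^V$.
\end{lemma}
\begin{proof}
Since $w_v$ is non-increasing, $y_v\bar w_v(y)\le\E_{A\sim y}\big[\one[v\in A]\,w_v(A\setminus\{v\})\big]$. It thus suffices to show that $\sum_{v\in A}w_v(A\setminus\{v\})\le\sigma(A)$ for each fixed $A$.

For $v\in A$, let $D_v(\omega)$ be the set of nodes that are reached from $v$ by a path avoiding $A\setminus\{v\}$, and are not reached from $A\setminus\{v\}$ by a path avoiding $v$. These sets are disjoint subsets of $I_\omega(A)$. A path avoiding $v$ is live in $\omega$ exactly when it is live in $\omega^v$. Therefore
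\[
I_{\omega^v}(\{v\})\setminus I_\omega(A\setminus\{v\})\subseteq D_v(\omega^v).
\]
As $\omega^v$ is distributed as $\omega$, we get $w_v(A\setminus\{v\})\le\E|D_v(\omega)|$. Summing over $v\in A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
Let $N=\lceil n^4/\epsilon^2\rceil$ and $y^1=0$. Given $y^i$, obtain by simulation an unbiased estimate $\hat w^i\in[0,n]^V$ of $\bar w(y^i)$. Let $y^{i+1}$ be the Euclidean projection of $y^i+\hat w^i/(n\sqrt N)$ onto $\{y\in[0,1]^V:y(V)\le k\}$.

This polytope has diameter at most $\sqrt n$, and $\|\hat w^i\|\le n^{3/2}$. The regret bound for projected gradient ascent~\cite{Zinkevich} gives $\sum_{i\le N}\langle x-y^i,\hat w^i\rangle\le n^2\sqrt N$ for every $x$ in the polytope.

Take for $x$ the seed probabilities of an optimal policy. Lemma~\ref{lem:ic1}, averaged over $A\sim y^i$, and Lemma~\ref{lem:ic2} give
\[
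OPT_A(G,k)\le2F(y^i)+\langle x-y^i,\bar w(y^i)\rangle.
\]
So $OPT_A(G,k)\le2\,\E[F(y^i)]+\epsilon$ for a uniformly random $i\in[N]$. Randomized pipage rounding~\cite{CCPV} turns $y^i$ into a set of at most $k$ nodes with expected spread at least $F(y^i)$. The claim follows from $OPT_A(G,k)\ge1$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}
For triggering models with a cardinality budget, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best factor that an efficient non-adaptive algorithm can guarantee against myopic policies is $\frac1e$. A concave relaxation attains it up to any $\epsilon>0$, while non-adaptive greedy does not.

Several questions remain. We have not determined the best factor for efficient \emph{adaptive} algorithms, to which Theorem~\ref{thm:hard} does not apply. The adaptivity gap of the triggering model, which ignores computation, lies in $[2,e]$. The non-adaptive thresholds for LT and IC are at least $\frac1e$ and $\frac12$, and we do not know their values. Finally, our proof depends on reverse reachable sets. It would be interesting to know whether $\frac1e$ is achievable in all submodular threshold models~\cite{MR}, which have no live-edge description in general.

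\appendix
\section{Missing Proofs from Section~\ref{sec:main}}
\subsection*{Proof of Lemma~\ref{lem:super}}
For fixed $y$, the value $\Gamma(y)$ is affine in the variables. The coefficient of $a_r$ is $\mu_r\chi_r\ge0$, and that of $b_r$ is $\mu_r\phi_r(z_r-\theta(y))_+\ge0$. Since $\Gamma$ is a non-decreasing contraction, $M$ is Lipschitz and non-decreasing in every variable. In particular $\Psi$ is Lipschitz. Write
\[
\Psi=\int_0^1e^{-(X-\tau D)-\tau M}\,d\tau.
\]
For each $\tau\in[0,1]$, the function $X-\tau D$ is linear in the variables, with non-negative coefficients.

Fix one variable $\xi$. Let $c(\tau)\ge0$ be its coefficient in $X-\tau D$, and let $\nu\ge0$ be its coefficient in $\Gamma(y)$ at $y=M$. Put
\[
\rho=\sum_r\mu_r(1-b_r)\,\phi_r\,\one[z_r>\theta(M)]\in[0,1].
\]
Both $\nu$ and $\rho$ are non-increasing in every variable. Differentiating $M=\Gamma(M)$ from the right gives $\partial_\xi^+M=\nu/(1-\rho\,\theta'(M))$. Hence
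\[
-\partial^+_\xi\Psi=\int_0^1c(\tau)\,e^{-(X-\tau D)-\tau M}d\tau+\nu Q,\qquad Q=\frac{\int_0^1\tau e^{-(X-\tau D)-\tau M}d\tau}{1-\rho\,\theta'(M)}.
\]
It suffices to show that this expression is non-increasing in every variable, because integration over $\xi$ then gives supermodularity. The first integral and $\nu$ are non-increasing, so only $Q$ remains.

Regard $Q$ as a function of the separate arguments $X,D,\rho,M$. It does not increase when $\rho$ decreases, or when $X-\tau D$ increases for every $\tau$. For its dependence on $M$,
\[
\frac{\partial\ln Q}{\partial M}=\frac{\rho\,\theta''(M)}{1-\rho\,\theta'(M)}-\frac{\int_0^1\tau^2e^{-\tau(M-D)}d\tau}{\int_0^1\tau e^{-\tau(M-D)}d\tau}.
\]
The first fraction is at most $\frac13$ by~\eqref{eq:theta}. Since $M-D\le1$, the function $\tau e^{-\tau(M-D)}$ is non-decreasing on $[0,1]$, so the second fraction is at least $\frac12$. Thus $Q$ also decreases in $M$. When a variable increases, all arguments of $Q$ move in the directions just considered, and the lemma follows. \qed

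\subsection*{An Auxiliary Inequality}
\begin{lemma}\label{lem:scalar}
If $0\le Y\le M\le1$ and $M-Y\le X\le1$, then
\[
e^{-X}g(Y)+\frac{X\,|g'(M)|}{1-\lambda(M)Y}\le g(M).
\]
\end{lemma}
\begin{proof}
The left-hand side is convex in $X$, so it suffices to treat $X=1$ and $X=M-Y$.

\emph{Case $X=1$.} The left-hand side is convex in $Y$, so we check $Y=0$ and $Y=M$, using~\eqref{eq:gh}. At $Y=0$ it equals $\frac1e+g(M)-h(M)$, and $h(M)\ge\frac1e$. At $Y=M$ it equals $\frac1eg(M)+h(M)$. The ratio $h(M)/g(M)$ is the mean of $1-\tau$ under the density proportional to $e^{-\tau M}$, so it increases with $M$. It is therefore at most $h(1)/g(1)=\frac1{e-1}$, which is less than $1-\frac1e$.

\emph{Case $X=M-Y$.} If $M=0$ there is nothing to prove, so let $M>0$. Define
\[
q(y)=\int_0^1\int_0^{1-\zeta}e^{-\zeta y-\tau M}\,d\tau\,d\zeta.
\]
Then $q(0)=h(M)$ and $q(M)=|g'(M)|$. Moreover,
\begin{equation}\label{eq:q}
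g(M)-e^{-X}g(M-X)=\int_0^1e^{-\tau M}\big(1-e^{-(1-\tau)X}\big)\,d\tau=X\,q(X).
\end{equation}

We claim that $1/q$ is convex, that is, $qq''\le2(q')^2$. This says that $\E[\zeta^2]\le2(\E[\zeta])^2$ when $\zeta\in[0,1]$ has density proportional to $e^{-\zeta y}(1-e^{-(1-\zeta)M})$. That density is log-concave, and hence so is its tail function. It follows that $\Prob[\zeta>a+b]\le\Prob[\zeta>a]\,\Prob[\zeta>b]$ for all $a,b\ge0$. Integrating over $a$ and $b$ proves the claim.

By convexity on $[0,M]$ and~\eqref{eq:gh},
\[
\frac{|g'(M)|}{q(X)}\le\frac YM\cdot\frac{|g'(M)|}{h(M)}+1-\frac YM=1-\lambda(M)Y.
\]
Together with~\eqref{eq:q}, this proves the lemma.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:common}}
Write $X(s)$, $Y(s)$ and $M(s)$ for the values obtained when all ranks equal $s$. The function $M(s)$ is non-increasing, and $M(0)=m$.

\emph{Step 1: $\theta(M(s))\ge1-s$.} By~\eqref{eq:theta}, it suffices to prove that $M(s)\ge m-s$. This is clear if $s>m$. Otherwise consider $\Gamma(m-s)$, and note that $\theta(m-s)\ge1-s$. An index with $s\le f_r$ contributes $\mu_r(\phi_rz_r+\chi_r(f_r-s))$. An index with $s>f_r$ contributes at least
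\[
\mu_r\phi_r(1-s)\ge\mu_r(\phi_rz_r+f_r-s).
\]
In both cases the contribution is at least $\mu_r(\phi_rz_r+\chi_rf_r-s)$. So $\Gamma(m-s)\ge m-s$. As $\Gamma(y)-y$ is strictly decreasing, $M(s)\ge m-s$.

\emph{Step 2: $M(s)$ is Lipschitz.} It is Lipschitz between consecutive values $f_r$. At $s=f_r$, the variable $b_r$ switches from $1$ to $0$. By Step~1 we have $z_r=1-s\le\theta(M(s))$, so the coefficient of $b_r$ in $\Gamma(M(s))$ is zero. The switch therefore leaves the fixed point unchanged.

\emph{Step 3: a differential inequality.} Let $s<s'$ lie strictly between the same two consecutive points of $\{0,1\}\cup\{f_r\}_r$. By~\eqref{eq:ranks}, the indices with $f_r\ge s$ have total mass $X(s)/(1-s)$. Also $\min\{z,\theta_2\}\ge\frac{\theta_2}{\theta_1}\min\{z,\theta_1\}$ whenever $0<\theta_2\le\theta_1$. Subtracting the fixed-point equations at $s$ and $s'$ thus gives
\[
M(s)-M(s')\le(s'-s)\frac{X(s)}{1-s}+Y(s)\Big(1-\frac{\theta(M(s'))}{\theta(M(s))}\Big).
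\]
Let $s'$ tend to $s$ and use $\theta'=\lambda\theta$. For almost every $s$,
\[
(1-s)\,|M'(s)|\le\frac{X}{1-\lambda(M)Y}.
\]
Since $M-Y=D\le X\le1$, Lemma~\ref{lem:scalar} applies, and almost everywhere
\[
\frac d{ds}\big[(1-s)\,g(M(s))\big]=-g(M)+(1-s)\,|M'(s)|\,|g'(M)|\le-e^{-X}g(Y).
\]
By Step~2 we may integrate over $[0,1]$. This gives $\int_0^1e^{-X(s)}g(Y(s))\,ds\le g(m)$. \qed

\section{Missing Proofs from Section~\ref{sec:hard}}
\subsection*{Proof of Proposition~\ref{prop:greedy}}
We may assume that $\epsilon<\frac12$. We choose a large $L$, then a much larger multiple $b$ of $L$, and then a much larger $K$. For $\ell\in[L]$ put
\[
c_\ell=\frac{b(L-\ell+1)}L,\qquad d_\ell=1+\sum_{i\ge\ell}c_i=1+\frac{b(L-\ell+1)(L-\ell+2)}{2L}.
\]
We take $K$ divisible by every $d_\ell$.

There are $W=Kb$ targets, split into $K$ batches of size $b$. Each target independently draws a uniform layer in $[L]$. A source is a set of target--layer pairs, and it belongs to $T_t$ if it contains the pair formed by $t$ and the layer of $t$. There are two kinds of sources.
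\begin{itemize}
\item An \emph{ordinary} source is any set that has at most $c_\ell$ pairs of layer $\ell$, for every $\ell$.
\item The \emph{decoys} of layer $\ell$ are the parts of a fixed partition of the $W$ pairs of that layer into sets of size $d_\ell$.
\end{itemize}
The budget is $k=K+L-1$. The spread of a set of sources is its size plus $\frac1L$ times the number of pairs it covers.

\emph{An adaptive policy.} At step $j$ the policy seeds one ordinary source. For each $\ell$ with $j-\ell+1\in[K]$, this source pairs layer $\ell$ with the pending targets of batch $j-\ell+1$. If there are more than $c_\ell$ of them, the excess is dropped first. A target is pending until it is triggered or dropped.

A target that is pending before its turn at layer $\ell$ has layer at least $\ell$. In one batch, the number of targets with layer at least $\ell$ is binomial with mean $c_\ell$. So at most $\sqrt b$ targets are dropped in expectation, per batch and layer, and all others are activated. Hence $OPT_A(G,k)\ge W(1-L/\sqrt b)$.

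\emph{Non-adaptive sets.} No single node has spread above $1+d_1/L$. So $OPT_N(G,k)\le k(1+d_1/L)$, which is at most $(\frac12+\frac\epsilon2)W$ for our choice of parameters.

\emph{The greedy algorithm.} Suppose that the chosen nodes are exactly all decoys of the layers below $\ell$ and a proper subset of the decoys of layer $\ell$. Another decoy of layer $\ell$ gains $1+d_\ell/L$. An ordinary source gains at most $1+(d_\ell-1)/L$, and so does a decoy of a later layer. A target gains at most $1$. Greedy therefore picks the decoys layer by layer.

Completing the first $i$ layers takes $K\sum_{\ell\le i}b/d_\ell$ steps. As $b\to\infty$,
\[
\sum_{\ell\le i}\frac b{d_\ell}\longrightarrow\frac{2Li}{(L+1)(L+1-i)}.
\]
For $i=\lfloor(\frac13+\frac\epsilon2)L\rfloor$ and large $L$, this limit exceeds $1$. So for large $b$ and $K$, the budget runs out before $i$ layers are complete. The spread of greedy is then at most $k+(\frac13+\frac\epsilon2)W$, and $k\le2W/b$. Comparing both bounds with $W(1-L/\sqrt b)$ proves the proposition. \qed
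\end{document}
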